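# Stable Polynomial Time Compressive Sensing at the Spark Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subset selection by $l_0$-minimization is high signal to noise ratio (SNR) consistent for all $k$-sparse signals with only $2k$ measurements, but it requires exhaustive search. Algorithms based on $l_1$-minimization provably need more measurements. Algebraic decoders work with $2k$ measurements, but they amplify noise exponentially in $k$. This paper shows that the three costs can be avoided together. For every $\epsilon>0$ we construct matrices with $p$ columns and at most $(2+\epsilon)k$ rows, and a polynomial time decoder that recovers every $k$-sparse vector under arbitrary bounded noise. The noise amplification depends only on $\epsilon$ and $p/k$, and it is quasi-polynomial in $p/k$. The resulting subset selection procedure is high SNR consistent for every $k$-sparse signal. When $\epsilon$ and $p/k$ are fixed, it recovers the support at an SNR within a constant factor of the information theoretic minimum. The main tool is an invertible linear transform that turns scattered non-zero entries into long runs.

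## I. Introduction

Consider the regression model $\mathbf y=\mathbf X\beta+\mathbf w$, where $\mathbf X\in\mathbb R^{n\times p}$ has unit $l_2$ norm columns, $\mathbf w\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I_n)$ and $\sigma$ is known. The support $\mathcal I$ of $\beta$ has at most $k$ elements, and its exact size is unknown. A subset selection procedure (SSP) returns an estimate $\hat{\mathcal I}$ and has error probability $PE=\mathbb P(\hat{\mathcal I}\ne\mathcal I)$. It is *high SNR consistent* if $PE\to0$ as $\sigma\to0$.

Kallummil and Kalyani [1] proved that $l_0$-penalized least squares, with a penalty adapted to the SNR, is high SNR consistent whenever $spark(\mathbf X)>2k$. This condition can be met with $n=2k$, which we call the *spark limit*. For LASSO and orthogonal matching pursuit they require the much stronger exact recovery condition, and the later work [2] requires a restricted isometry condition. This raises the question of whether extra measurements are the price of tractability.

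In the limit $\sigma\to0$ alone they are not, because Prony's method works with $n=2k$. However, the SNR at which it starts to work on all signals is exponential in $k$. The substantial question is whether a polynomial time procedure can approach the spark limit, for every signal, with a noise amplification that stays bounded as $k$ and $p$ grow in proportion. We show that it can.

### A. Notations used in this paper

$\|\mathbf X\|$ is the spectral norm, $[p]=\{1,\dots,p\}$ and $x_+=\max(x,0)$. A vector is $k$-sparse if it has at most $k$ non-zero entries, and $\beta_{min}=\min_{j\in\mathcal I}|\beta_j|$. $\mathbf P_{\mathcal J}$ is the projection onto the span of the columns indexed by $\mathcal J$. Vectors of moments are indexed from $0$. All constants in $O(\cdot)$ are absolute.

### B. Prior literature on recovery near the spark limit

Basis pursuit recovers all $k$-sparse vectors only if $n\ge ck\log(p/k)$ [3], [4]. It also needs $n\ge3k-1$ whenever $p\ge n+2$, by the bound of McMullen and Shephard on neighborly polytopes [5], [6]. Both bounds hold for every matrix. Thresholded LASSO recovers signs only where basis pursuit succeeds [7]. Hence $l_1$-minimization cannot approach the spark limit.

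Prony and Reed–Solomon decoders attain $n=2k$ with Vandermonde matrices [3], [8]. Clustered columns of these matrices are exponentially ill conditioned [9].

More is known when some signals may be lost. For signals with a known prior, stable recovery at the information theoretic rate is possible [10], and spatial coupling makes it efficient [11]. Price and Woodruff [12] trade measurements against noise amplification for a fixed signal and a random matrix. Fletcher, Rangan and Goyal [13] obtain $O(k)$ measurements for random supports when the amplitudes can be controlled. These results do not give one matrix and one efficient decoder for all signals.

The problem is equivalent to error correction over the reals. The efficient stable decoders of [14], [15] correct a fraction of errors well below half the Singleton bound. Over large finite alphabets, expander constructions approach that bound [16], [17]. They split each symbol into many smaller ones, which a linear map cannot do to a real number.

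### C. Contributions of this paper

Theorem 1 gives matrices with $n\le(2+\epsilon)k$ and a polynomial time decoder for all $k$-sparse signals, with noise amplification $A$ satisfying
$$\log A=O\!\left(\epsilon^{-8}\log^7\frac{p}{\epsilon k}\right).$$
For fixed $\epsilon$ and $p/k$, this is a constant. For arbitrary $p$, it removes the factor $\log(p/k)$ from the number of measurements at a cost of polylogarithmically many decibels. To our knowledge, neither consequence was known for an efficient decoder that works on all signals.

Theorem 2 turns the decoder into a high SNR consistent SSP with a finite SNR guarantee. Theorem 3 shows that the constant 2 is optimal, and that the SNR is of optimal order when $\epsilon$ and $p/k$ are fixed.

Up to scaling, the matrix is a product $\mathbf G\Phi$. The square matrix $\Phi$ computes steeply weighted moments of the signal on a tree of cells. Moments of a sparse vector obey a short recurrence. Therefore an estimate of $\Phi\beta$ can be sharpened, without any measurement, everywhere except on a few long runs of coordinates. The matrix $\mathbf G$ corrects those runs, and the decoder alternates the two steps. The central point is that the runs cost only about $2k$ measurements.

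Several ingredients come from earlier work. The matrix $\mathbf G$ adapts the construction of Alon, Edmonds and Luby [16]. The tree of moments resembles Alpert's multiwavelets [18], and Lemma 3 is a quantitative form of the property behind universally decodable matrices [19]. Lemma 4 is a robust form of an argument of Massey [20]. Structured supports are exploited in [21], and ordering by magnitude in [13]. The local search in Theorem 2 follows Zhang [22]. The transform $\Phi$, its predictor and the count in Lemma 8 are the new elements.

### D. Organization of paper

Section II collects preliminaries. Section III constructs the matrix and the decoder. Section IV gives sufficient and necessary conditions for support recovery in Gaussian noise.

## II. Mathematical preliminaries

### A. Stable recovery: Definition

**Definition 1.** A matrix $\mathbf X$ with a decoder is *$(k,A)$-stable* if the following holds for every $k$-sparse $\beta$, every $\zeta>0$ and every $\mathbf y$ with $\|\mathbf y-\mathbf X\beta\|_2\le\zeta$. Given $(\mathbf y,\zeta)$, the decoder returns $\hat\beta$ with $\|\hat\beta-\beta\|_2\le A\zeta$.

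*Polynomial time* means $\mathrm{poly}(p,\log(2+\|\mathbf y\|_2/\zeta))$ arithmetic operations and linear programs (LPs) of size $\mathrm{poly}(p)$.

Stability implies
$$\|\mathbf b\|_2\le A\|\mathbf X\mathbf b\|_2\quad\text{for every $2k$-sparse }\mathbf b.\tag{1}$$
To see this, write $\mathbf b=\mathbf b'-\mathbf b''$ with both terms $k$-sparse, and decode $\mathbf X(\mathbf b'+\mathbf b'')/2$ with any $\zeta>\|\mathbf X\mathbf b\|_2/2$.

### B. Two standard decoders

The first is Prony's method with erasures.

**Lemma 1.** Let $\mathbf V_{r,j}=(j/p_0)^r$ for $0\le r<n_0$ and $j\in[p_0]$. There is a polynomial time decoder that takes a vector $\mathbf s$ and a set $E\subseteq[p_0]$ and always returns an $n_0$-sparse vector $\hat{\mathbf x}$. Suppose that $\mathbf s=\mathbf V\mathbf x+\mathbf e$, where $\mathbf x$ is supported on a disjoint union $E\cup F$ with $|E|+2|F|\le n_0$. Then $\|\hat{\mathbf x}-\mathbf x\|_2\le(2p_0)^{O(n_0)}\|\mathbf e\|_2$.

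*Proof.* If $|E|>n_0$, return zero. Otherwise put $d=\lfloor(n_0-|E|)/2\rfloor$ and $P_E(t)=\prod_{j\in E}(t-j/p_0)$. For a polynomial $P=\sum_rP_rt^r$, write $\mathbf s(P)=\sum_rP_rs_r$.

Among polynomials $Q$ of degree at most $d$ whose largest coefficient has modulus one, minimize $\max_{i<d}|\mathbf s(t^iQP_E)|$. This takes $d+1$ LPs. A polynomial vanishing on $F/p_0$ is a competitor, so the minimizer satisfies
$$\Big|\sum_{j\in F}x_jQ(j/p_0)P_E(j/p_0)(j/p_0)^i\Big|\le2^{O(n_0)}\|\mathbf e\|_2,\qquad i<d.$$
Lagrange polynomials on at most $n_0+1$ grid points have coefficients of size $(2p_0)^{O(n_0)}$. Since $|F|\le d$ and $|P_E(j/p_0)|\ge p_0^{-n_0}$ on $F$, we obtain $|x_jQ(j/p_0)|\le(2p_0)^{O(n_0)}\|\mathbf e\|_2$ for $j\in F$. Interpolation also shows that among any $d+1$ grid points, one has $|Q|\ge(2p_0)^{-O(n_0)}$.

Let $\hat F$ consist of the $d$ indices outside $E$ with smallest $|Q(j/p_0)|$, or all of them if there are fewer. Then $|x_j|\le(2p_0)^{O(n_0)}\|\mathbf e\|_2$ on $F\setminus\hat F$. Return the least squares fit on $E\cup\hat F$. These are at most $n_0$ columns, and the same interpolation bound shows that their smallest singular value is at least $(2p_0)^{-O(n_0)}$. ∎

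The second decoder is iterative hard thresholding, applied to a scaled random sign matrix with restricted isometry constant at most $1/4$ at order $3s$.

**Lemma 2** ([3, Chapters 6 and 9]). For $s\le p_0$, with probability at least $0.95$, a scaled random sign matrix $\mathbf W$ with $O(s\log(ep_0/s))$ rows and $p_0$ columns is $(s,O(1))$-stable with a polynomial time decoder. Moreover, $\|\mathbf W\|\le2\sqrt{p_0/s}$.

The norm bound follows from the restricted isometry property by splitting a vector into $s$-sparse pieces.

### C. Hermite matrices and recurrent sequences

Fix $T\ge1$ and put $c_0=0$, $c_1=1/2$ and $K=2^{9T}$. Define $\mathbf H=[\mathbf H_0\ \mathbf H_1]\in\mathbb R^{2T\times2T}$ by
$$(\mathbf H_i)_{r,s}=\binom rs c_i^{\,r-s},\qquad 0\le r<2T,\quad 0\le s<T,$$
with zero entries for $s>r$. For $\mathbf v=(\mathbf v^0,\mathbf v^1)\in\mathbb R^T\times\mathbb R^T$, the *$(a_0,a_1)$-prefix* consists of the first $a_i$ entries of each $\mathbf v^i$. The other entries form the *tail*.

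**Lemma 3.** We have $\|\mathbf H\mathbf v\|_\infty\le K\|\mathbf v\|_\infty$. For all $0\le a_0,a_1\le T$,
$$\|\text{prefix}\|_\infty\le K\Big(\max_{r<a_0+a_1}|(\mathbf H\mathbf v)_r|+K\|\text{tail}\|_\infty\Big).$$

*Proof.* The absolute row sums of $\mathbf H$ are at most $1+(3/2)^{2T}\le K$.

Consider the square submatrix formed by the first $a_0+a_1$ rows and the prefix columns. Its transpose maps a polynomial of degree less than $a_0+a_1$ to its first $a_i$ Taylor coefficients at each $c_i$. The polynomial with Taylor data $(t-c_0)^s$ at $c_0$ and zero at $c_1$ is $(t-c_1)^{a_1}Q(t)$. Here $Q$ is the expansion of $(t-c_0)^s(t-c_1)^{-a_1}$ at $c_0$, truncated below degree $a_0$.

The Taylor coefficients of $Q$ are at most $2^{4T}$, so the monomial coefficients of the product are at most $T2^{6T}$. The same holds with $c_0$ and $c_1$ exchanged. The submatrix is therefore invertible, and its inverse has absolute row sums at most $2T^22^{6T}\le K$. Subtracting the contribution of the tail gives the claim. ∎

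**Definition 2.** Fix $0<\kappa\le1$. A vector $\mathbf x\in\mathbb R^T$ is *$(d,\gamma)$-recurrent* if there is $\alpha\in\mathbb R^d$ with $\|\alpha\|_1\le\kappa$ whose residuals $\rho_r=x_r-\sum_{j=1}^d\alpha_jx_{r-j}$ satisfy $|\rho_r|\le\gamma$ for $d\le r<T$.

This property can be checked by an LP.

**Lemma 4.** Let $\mathbf x$ be $(t,0)$-recurrent, and let $\mathbf x'$ be $(d,\gamma)$-recurrent with residuals $\rho_r$. Then $\Delta=\mathbf x'-\mathbf x$ satisfies
$$|\Delta_r|\le|\rho_r|+\kappa\gamma+3\kappa\|\Delta\|_\infty,\qquad t+d\le r<T.$$

*Proof.* Apply the product of the two commuting recurrence filters at position $r$. It annihilates $\mathbf x$, and its value on $\mathbf x'$ is at most $|\rho_r|+\kappa\gamma$ in modulus. Its leading coefficient is one, and its other coefficients have $l_1$ norm at most $2\kappa+\kappa^2\le3\kappa$. ∎

## III. Stable recovery at the spark limit

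**Theorem 1.** Let $0<\epsilon\le1$ and $1\le k\le p/2$. There is a matrix $\mathbf X\in\mathbb R^{n\times p}$ with unit norm columns and $n\le(2+\epsilon)k$ that is $(k,A)$-stable with a polynomial time decoder, where
$$\|\mathbf X\|\le A\qquad\text{and}\qquad\log A=O\!\left(\epsilon^{-8}\log^7\frac p{\epsilon k}\right).$$
A randomized polynomial time construction produces such a matrix with probability at least $0.9$.

The randomness is used only to build the matrix. The decoder is deterministic, and the guarantee covers all signals and all noise vectors. The proof occupies the rest of this section.

### A. Reductions and parameters

After rescaling $\epsilon$, it suffices to obtain $n\le(2+O(\epsilon))k$ for $\epsilon\le1/2$.

It also suffices to build a $(k,A)$-stable matrix $\mathbf X_0$ with $\|\mathbf X_0\|\le1$. By (1), its column norms lie in $[1/A,1]$. Dividing each column by its norm gives $\|\mathbf X\|\le A$. Multiplying the decoded entries by these norms preserves $(k,A)$-stability.

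With a sufficiently large absolute constant $C_1$, set
$$L=\Big\lceil\log_2\frac p{\epsilon k}\Big\rceil,\qquad q=\Big\lceil\frac{C_1L^2}{\epsilon^3}\Big\rceil,\qquad T=2q\Big\lceil\frac L\epsilon\Big\rceil,\qquad m=2^LT.$$
Then $T=O(L^3/\epsilon^4)$ and $\log m=O(L)$. The target is $\log A=O(T^2L)$.

If $k<T^2$, then $\log p=O(L)$. Lemma 1 with $n_0=2k$, $p_0=p$ and $E=\emptyset$ proves the theorem, after scaling $\mathbf V$ by $(2kp)^{-1/2}$.

Assume from now on that $k\ge T^2$. Then $m\le p$ and $q^2\le\epsilon k$. Pad the signal with zeros to length $p'=Bm\le2p$, where $B=\lceil p/m\rceil$. Note that
$$BT\le2\epsilon k.\tag{2}$$
Put $S=\lfloor(2+6\epsilon)k/q\rfloor$, so that $2k\le Sq\le5k$ and $S\ge q$.

### B. An outer matrix for block sparse vectors

Divide $[p']$ into $N=p'/q$ consecutive *blocks* of length $q$. Let $\mathcal E$ be a known set of blocks, called erasures. A vector is *$\mathcal E$-admissible* if it vanishes outside $\mathcal E\cup\mathcal F$, for some disjoint set $\mathcal F$ of error blocks with $|\mathcal E|+2|\mathcal F|\le S$.

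**Lemma 5.** With probability at least $0.9$, the construction below gives a matrix $\mathbf G$ with $(2+O(\epsilon))k$ rows and $\|\mathbf G\|\le1$, and a number $1\le\Lambda\le e^{O(qL)}$, with the following property. Given $\mathcal E$, $\zeta$ and a vector within distance $\zeta$ of $\mathbf G\mathbf u$, where $\mathbf u$ is $\mathcal E$-admissible, a polynomial time decoder returns $\hat{\mathbf u}$ with $\|\hat{\mathbf u}-\mathbf u\|_2\le\Lambda\zeta$. In particular, $\|\mathbf u\|_2\le2\Lambda\|\mathbf G\mathbf u\|_2$.

*Proof.* Put $M=\lceil S/q\rceil$ and $p_0=\lceil N/M\rceil\le qp/k+1$. Add zero blocks to bring their number to $Mp_0$. For each $i\in[q]$, independently choose a uniformly random partition of the blocks into $M$ labelled groups of size $p_0$. The $i$th coordinates of the blocks in one group form a *check*. The $qM\le2S$ checks partition the coordinates.

Measure each check with the matrix of Lemma 1, using $n_0=\lceil(1+2\epsilon)q\rceil$. This takes at most $(1+3\epsilon)(Sq+q^2)=(2+O(\epsilon))k$ rows. Append the matrix $\mathbf W$ of Lemma 2, with $p'$ columns and $s=\lceil2\epsilon k/L\rceil$. It has $O(\epsilon k)$ rows. The stacked matrix has norm $e^{O(L)}$. Dividing by this bound gives $\mathbf G$, and the factor is absorbed in $\Lambda$.

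Give erased blocks weight 1, error blocks weight 2 and other blocks weight 0. The *load* of a check is the total weight of its blocks. Its mean is at most $S/M\le q$.

Fix the weights and a set $J$ of checks, and let $Y$ be the total load of $J$. Exponential moments for sampling without replacement are bounded by those for sampling with replacement [23, Theorem 4]. Since the weights lie in $[0,2]$,
$$\mathbb E e^{\epsilon Y/2}\le\exp\big(\tfrac12(e^\epsilon-1)q|J|\big).$$
As $e^\epsilon-1\le\epsilon(1+\epsilon)$, Markov's inequality gives
$$\mathbb P\big(Y>(1+\epsilon)q|J|+x\big)\le e^{-\epsilon x/2}.$$
There are at most $\binom{N+S}S4^S=e^{O(SL)}$ choices of weights and $J$, because $N/S\le p/k$. Thus, for some $x=O(SL/\epsilon)$, with probability at least $0.95$ we have $Y\le(1+\epsilon)q|J|+x$ for all choices.

Take $J$ to be the set of *overloaded* checks, whose load exceeds $n_0$. Then $\epsilon q|J|\le x$. Their total load is therefore at most
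$$\frac{2x}\epsilon=O\Big(\frac{kL}{q\epsilon^2}\Big),$$
which is at most $\epsilon k/L$ when $C_1$ is large enough.

Decode every check by Lemma 1, and call the combined result $\mathbf u'$. On checks that are not overloaded, the total $l_2$ error is at most $e^{O(qL)}\zeta$. On an overloaded check, neither $\mathbf u$ nor $\mathbf u'$ has more non-zero entries than the load. Hence $\mathbf u-\mathbf u'$ is an $s$-sparse vector plus a vector of norm at most $e^{O(qL)}\zeta$. Subtract $\mathbf W\mathbf u'$ from the appended measurements, apply Lemma 2, and add the result to $\mathbf u'$. This gives $\hat{\mathbf u}$.

For the last claim, the zero observation is within any $\zeta>\|\mathbf G\mathbf u\|_2$ of the measurements of both $\mathbf u$ and $\mathbf 0$. ∎

### C. The compaction transform

Let $\delta$ be the largest power of two satisfying
$$224\,\Lambda K^4\delta\sqrt{\frac{2pm}{\epsilon k}}\le1,\tag{3}$$
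and use $\kappa=2T\delta$ in Definition 2. Then $\log(1/\delta)=O(T)$, $K\delta\le1$ and $\kappa K^2\le1/20$.

Divide the $p'$ signal coordinates into $B$ *buckets* of size $m$. Halve each bucket recursively to obtain a binary tree of *cells*. The root has depth 0. The leaves have depth $L$ and contain $T$ coordinates each.

Each coordinate $j$ of a cell $C$ has a position $x_{C,j}\in[0,1]$. In a leaf the positions are $0,1/T,\dots,(T-1)/T$. If $C$ has children $C_0,C_1$, set $x_{C,j}=c_i+\delta x_{C_i,j}$ for $j\in C_i$. The moments of a vector $\mathbf b$ are
$$\mu_{C,r}(\mathbf b)=\sum_{j\in C}b_jx_{C,j}^r,\qquad0\le r<T.$$
For an internal cell, define
$$v^i_r=\delta^r\mu_{C_i,r}(\mathbf b),\qquad\nu_C(\mathbf b)=\mathbf H(\mathbf v^0,\mathbf v^1)\in\mathbb R^{2T}.\tag{4}$$
By the binomial theorem, the first $T$ entries of $\nu_C$ are the moments of $C$. We call the last $T$ entries its *details*.

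The vector $\Phi\mathbf b$ lists the weighted entries $\delta^{2T\ell+r}\nu_{C,r}(\mathbf b)$, where $\ell$ is the depth of $C$. It includes all $r<2T$ for a root, and only $T\le r<2T$ for every other internal cell. The entries of each cell are listed consecutively in increasing $r$. Each bucket contributes $T+(2^L-1)T=m$ entries, so $\Phi$ is square and block diagonal. Since $q$ divides $T$, the details of each cell form a union of blocks.

**Lemma 6.** Suppose that the entries of $\Phi\mathbf b$ in one bucket are at most $\eta$ in modulus. Then every internal cell of depth $\ell$ in that bucket satisfies
$$|\nu_{C,r}(\mathbf b)|\le\eta\delta^{-2T\ell-r},\qquad0\le r<2T.$$
Moreover, $\Phi$ is invertible, $\|\Phi\|\le Km$ and $\|\Phi^{-1}\|\le\sqrt m\,\delta^{-2T(L+1)}$.

*Proof.* The bound holds by assumption at the root and for all details. If it holds at $C$, then Lemma 3 with $a_0=a_1=T$ gives $\|\mathbf v\|_\infty\le K\delta\cdot\eta\delta^{-2T(\ell+1)}$. Thus $|\mu_{C_i,r}|\le\eta\delta^{-2T(\ell+1)-r}$, which continues the induction.

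On a leaf, the Lagrange polynomials have coefficient $l_1$ norm at most $4^TT^T/T!\le K$. Hence $|b_j|\le\eta\delta^{-2T(L+1)}$ throughout the bucket, which proves the claims on $\Phi^{-1}$. Every entry of $\Phi$ is at most $K$ in modulus, so $\|\Phi\|\le Km$. ∎

Let $t_C$ be the number of non-zero entries of $\beta$ in $C$. For $\mathbf b=\beta$ in (4), we have $v_r^i=\sum_j\beta_j(\delta x_{C_i,j})^r$. This is a sum of $t_{C_i}$ geometric sequences with ratios in $[0,\delta]$. Since $(1+\delta)^T-1\le\kappa$,
$$\mathbf v^i\text{ is }(t_{C_i},0)\text{-recurrent whenever }t_{C_i}\le T.\tag{5}$$

### D. Prediction within one cell

The next lemma improves the accuracy of all but an initial segment of $\nu_C$. It uses no measurements.

**Lemma 7.** Let $C$ be an internal cell, and write $\nu=\nu_C(\beta)$ and $t_i=t_{C_i}$. Suppose we are given integers $0\le\lambda_i\le\min(t_i,T/2)$, a number $\theta>0$, and an estimate $\hat\nu$ with $|\hat\nu_r-\nu_r|\le\theta\delta^{-r}$ for all $r$. Put
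$$h_i=\min(t_i,T-\lambda_i),\qquad\bar h=h_0+h_1.$$
Without knowing $t_0,t_1$, one can compute in polynomial time an integer $\bar d$ and a vector $\tilde\nu$ such that $\lambda_0+\lambda_1\le\bar d\le\bar h$ and
$$|\tilde\nu_r-\nu_r|\le28K^4\delta\cdot\theta\delta^{-r},\qquad\bar d+\bar h\le r<2T.$$

*Proof.* A *hypothesis* is a pair of integers $(d_0,d_1)$ with $\lambda_i\le d_i\le T-\lambda_i$. It declares child $i$ *free* if $d_i=T-\lambda_i$. Note that $(h_0,h_1)$ is a hypothesis. For each hypothesis put
$$\bar d=d_0+d_1,\qquad a_i=\min(2d_i,T),\qquad\gamma=4K\theta\delta^{1-2\bar d}.$$
Start from $\hat{\mathbf v}=\mathbf 0$ and repeat the following two steps. The number of passes is specified below.

*Step 1.* Keeping the tail fixed, solve for the $(a_0,a_1)$-prefix of $\hat{\mathbf v}$ so that $\mathbf H\hat{\mathbf v}$ agrees with $\hat\nu$ in its first $a_0+a_1$ entries.

*Step 2.* For each child with $a_i<T$, use an LP to find $\alpha\in\mathbb R^{d_i}$ with $\|\alpha\|_1\le\kappa$ that minimizes the largest absolute residual of $\hat{\mathbf v}^i$ on $d_i\le r<2d_i$. Replace the entries with $r\ge2d_i$ by the exact continuation of this recurrence.

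Accept the hypothesis if both of the following tests pass.

1. For each child that is not free, $\hat{\mathbf v}^i$ is $(d_i,\gamma)$-recurrent.
2. $|(\mathbf H\hat{\mathbf v})_r-\hat\nu_r|\le\theta\delta^{-r}+K\gamma$ for all $r$.

Choose an accepted hypothesis with the smallest $\bar d$, and return $\bar d$ and $\tilde\nu=\mathbf H\hat{\mathbf v}$.

*The hypothesis $(h_0,h_1)$ is accepted.* Let $\mathbf v$ be the true vector in (4), and let $\pi$ be the largest prefix error after Step 1. A child treated in Step 2 has $d_i=h_i<T/2$, so $d_i=t_i$. By (5), the LP has value at most $2\pi$. The new residuals vanish for $r\ge2d_i$. Lemma 4 therefore shows that the largest tail error $\pi'$ satisfies
$$\pi'\le2\kappa\pi+3\kappa\max(\pi,\pi'),$$
and hence $\pi'\le5\kappa\pi$. By Lemma 3, the next prefix error is at most
$$\gamma/4+5\kappa K^2\pi\le\gamma/4+\pi/4.$$
The first prefix error is at most $\gamma/4+K^2\|\mathbf v\|_\infty$, and $\|\mathbf v\|_\infty\le K(\|\hat\nu\|_\infty+\theta\delta^{-2T})$. Thus $O(T^2+\log(2+\|\hat\nu\|_\infty/\theta))$ passes give $\|\hat{\mathbf v}-\mathbf v\|_\infty\le\gamma/2$. We use this number of passes for every hypothesis.

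A child that is not free has $h_i=t_i$, so test 1 follows from (5). Test 2 follows from Lemma 3. Consequently the chosen hypothesis has $\bar d\le\bar h$.

*The chosen hypothesis predicts accurately.* Put $\Delta=\hat{\mathbf v}-\mathbf v$, $s=\bar d+\bar h$ and $\theta'=\theta\delta^{1-s}$. Since $2\bar d\le s$, we have $\gamma\le4K\theta'$.

Consider the prefix of $\Delta$ with lengths $b_i=\min(d_i+h_i,T)$. If child $i$ is free under either $(d_0,d_1)$ or $(h_0,h_1)$, then $d_i+h_i\ge(T-\lambda_i)+\lambda_i=T$, so it has no tail. Otherwise $h_i=t_i$, and Lemma 4 applies by (5) and test 1. Hence the tail of $\Delta$ is bounded by $2\gamma+3\kappa\|\Delta\|_\infty$.

By test 2, the first $b_0+b_1\le s$ entries of $\mathbf H\Delta$ are bounded by $2\theta'+K\gamma$. Lemma 3 now gives
$$\|\Delta\|_\infty\le2K\theta'+3K^2\gamma+3\kappa K^2\|\Delta\|_\infty.$$
It follows that $\|\Delta\|_\infty\le28K^3\theta'$ and $\|\tilde\nu-\nu\|_\infty\le28K^4\theta'$. Finally, $\theta'\le\delta\cdot\theta\delta^{-r}$ for $r\ge s$. ∎

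If the assumptions of the lemma fail, it may happen that no hypothesis is accepted. In that case the procedure returns $\bar d=0$ and $\tilde\nu=\mathbf 0$.

### E. Counting erasures and errors

**Lemma 8.** Let $\beta$ be $k$-sparse and $\mathbf z=\Phi\beta$. Given $\hat{\mathbf z}$ and $\xi>0$ with $\|\hat{\mathbf z}-\mathbf z\|_2\le\xi$, one can compute in polynomial time a vector $\tilde{\mathbf z}$ and a set of blocks $\mathcal E$ such that
$$\mathbf z-\tilde{\mathbf z}=\mathbf u+\mathbf e,\qquad\mathbf u\text{ is }\mathcal E\text{-admissible},\qquad\|\mathbf e\|_2\le\frac\xi{8\Lambda}.$$
If $\hat{\mathbf z}=\mathbf 0$, then $\tilde{\mathbf z}=\mathbf 0$.

*Proof.* Put $\eta=\xi\sqrt{m/(\epsilon k)}$. Set $\lambda_C=0$ at the leaves and process each tree upwards. At an internal cell of depth $\ell$, run Lemma 7 with
$$\lambda_i=\lambda_{C_i},\qquad\theta=\eta\delta^{-2T\ell},\qquad\hat\nu=\nu_C(\Phi^{-1}\hat{\mathbf z}).$$
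Set $\lambda_C=\min(\bar d,T/2)$. Enter the weighted details of $\tilde\nu$ into $\tilde{\mathbf z}$, and mark the details with $r<2\bar d$ as erased. For each root, copy the first $T$ entries from $\hat{\mathbf z}$ and mark them as erased. Let $\mathcal E$ consist of the blocks that contain an erased entry.

If $\hat{\mathbf z}=\mathbf 0$, the hypothesis $(0,0)$ is accepted at every cell, and so $\tilde{\mathbf z}=\mathbf 0$.

Call a bucket *good* if all its entries of $\hat{\mathbf z}-\mathbf z$ are at most $\eta$ in modulus. At most $\epsilon k/m$ buckets are bad. In a good bucket, Lemma 6 supplies the accuracy required by Lemma 7. The condition $\lambda_C\le\min(t_C,T/2)$ holds by induction, because $\bar d\le\bar h\le t_C$.

In a good bucket, mark the details with $2\bar d\le r<\bar d+\bar h$ as errors. Every unmarked entry of $\mathbf z-\tilde{\mathbf z}$ there is at most $28K^4\delta\eta$ in modulus. By (3), these entries have total $l_2$ norm at most $\xi/(8\Lambda)$.

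Charge 1 for each erased entry and 2 for each error. Define $h_C=\min(t_C,T-\lambda_C)$, so that $\bar h=h_{C_0}+h_{C_1}$. We claim that the details of a cell in a good bucket satisfy
$$\text{charge}(C)\le2(h_{C_0}+h_{C_1}-h_C).\tag{6}$$

**Case 1: $\bar d\ge T/2$.** Here $h_C\le T/2$. The charge is at most $(2\bar d-T)+2(\bar h-\bar d)=2\bar h-T$, which gives (6).

**Case 2: $\bar d<T/2$.** No detail is erased, and the charge is at most $2(\bar d+\bar h-T)_+$. Since $h_C\le T-\bar d$, it remains to check that $\bar h\ge h_C$. If $h_{C_i}=t_{C_i}$ for both children, then $\bar h=t_C\ge h_C$. Otherwise, for some child, $\bar h\ge T-\lambda_{C_i}\ge T-\bar d\ge h_C$.

Inequality (6) telescopes over each tree, and $h_C\le t_C$ at the leaves. Hence all details in good buckets cost at most $2k$. Three further charges remain.

- The root moments cost at most $BT\le2\epsilon k$, by (2).
- In each cell, round the ends of the erased segment and the error segment up to block boundaries. This adds at most $2q$. A cell with a marked detail has $2t_C\ge\bar d+\bar h>T$, and there are at most $2k/T$ such cells at each depth. Rounding therefore costs at most $4qLk/T\le2\epsilon k$.
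- Count every block of a bad bucket that is not erased as an error. Each bad bucket costs at most $2m$, for a total of at most $2\epsilon k$.

The resulting error blocks $\mathcal F$ satisfy $q(|\mathcal E|+2|\mathcal F|)\le(2+6\epsilon)k$, so $|\mathcal E|+2|\mathcal F|\le S$. Let $\mathbf u$ be the restriction of $\mathbf z-\tilde{\mathbf z}$ to $\mathcal E\cup\mathcal F$, and let $\mathbf e$ be the rest. ∎

### F. Proof of Theorem 1

Let $\mathbf X_0$ consist of the first $p$ columns of $\mathbf G\Phi/(Km)$. It has $(2+O(\epsilon))k$ rows and norm at most one. Multiplying the observation by $Km$ gives $\mathbf y_0$ with $\|\mathbf y_0-\mathbf G\mathbf z\|_2\le\zeta_0$, where $\mathbf z=\Phi\beta$ and $\zeta_0=Km\zeta$.

We first bound $\|\mathbf z\|_2$ from the data. If $\mathbf z\ne\mathbf 0$, apply Lemma 8 with $\hat{\mathbf z}=\mathbf 0$ and $\xi=\|\mathbf z\|_2$, so that $\mathbf z=\mathbf u+\mathbf e$. Lemma 5 gives
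$$\|\mathbf z\|_2\le2\Lambda(\|\mathbf G\mathbf z\|_2+\|\mathbf e\|_2)+\|\mathbf e\|_2\le2\Lambda\|\mathbf G\mathbf z\|_2+\tfrac38\|\mathbf z\|_2.$$
The decoder can therefore start with $\hat{\mathbf z}=\mathbf 0$ and the valid error bound $\xi=4\Lambda(\|\mathbf y_0\|_2+\zeta_0)$. While $\xi\ge8\Lambda\zeta_0$, it repeats the following round.

*Step 1.* Compute $\tilde{\mathbf z}$ and $\mathcal E$ by Lemma 8.

*Step 2.* Apply Lemma 5 to $\mathbf y_0-\mathbf G\tilde{\mathbf z}$, with erasures $\mathcal E$ and noise bound $\zeta_0+\xi/(8\Lambda)$, to obtain $\hat{\mathbf u}$.

*Step 3.* Replace $\hat{\mathbf z}$ by $\tilde{\mathbf z}+\hat{\mathbf u}$, and $\xi$ by $\xi/2$.

The new estimate has error at most
$$\Lambda\Big(\zeta_0+\frac\xi{8\Lambda}\Big)+\frac\xi{8\Lambda}\le\frac{3\xi}8,$$
so the error bound stays valid. After $O(\log(2+\|\mathbf y\|_2/\zeta))$ rounds, the error is below $8\Lambda\zeta_0$. Return the first $p$ entries of $\Phi^{-1}\hat{\mathbf z}$. By Lemma 6, we may take
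$$A=8\Lambda Km^{3/2}\delta^{-2T(L+1)}=e^{O(T^2L)}.$$
Since $T^2\le k$, the number of hypotheses and $\log A$ are polynomial in $p$. Every round therefore takes polynomial time. ∎

*Remark 1.* The loop above and the loop in Lemma 7 use only an error bound on the current iterate, and both leave slack. The iterates can therefore be rounded between passes, so the required precision does not compound.

*Remark 2.* Theorem 1 also gives real error correcting codes that approach half the Singleton bound. Fix a rate $\rho\in(0,1)$ and take $k=\lfloor(1-\rho)p/(2+\epsilon)\rfloor$. The code $\ker\mathbf X$ has dimension at least $\rho p$. Suppose a codeword suffers $k$ arbitrary errors and further noise of norm at most $\zeta$. Decoding the syndrome recovers the codeword to within $(1+A^2)\zeta$, and $A$ is bounded independently of the block length.

## IV. High SNR consistency at the spark limit

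### A. Sufficient conditions

Let $\mathbf X$ and $A$ be as in Theorem 1. For a tuning parameter $\Gamma>0$, put $\tau=8A^2\sigma\Gamma$ and
$$\Psi(\mathcal J)=\|(\mathbf I_n-\mathbf P_{\mathcal J})\mathbf y\|_2^2+\tau^2|\mathcal J|.$$
This is the $l_0$-penalty criterion of [1]. The proposed SSP replaces exhaustive search by a short local search.

*Step 1.* Run the decoder with $\zeta=\sqrt n\,\sigma\Gamma$, and set $\mathcal J=\{j:|\hat\beta_j|>\tau\}$.

*Step 2.* While adding or deleting one index lowers $\Psi$ by at least $\tau^2/2$, make that change. Stop after at most $k$ changes and output $\mathcal J$.

**Theorem 2.** This SSP runs in polynomial time. For every $k$-sparse $\beta$ with $\beta_{min}\ge32A^4\sigma\Gamma$,
$$PE\le(n+p)e^{-\Gamma^2/2}.$$
In particular, it is high SNR consistent for every $k$-sparse signal if $\Gamma\to\infty$ and $\sigma\Gamma\to0$ as $\sigma\to0$.

*Proof.* Write $\omega=\sigma\Gamma$. Let $\mathbf b^{\mathcal J}$ be the least squares estimate on $\mathcal J$, and let $\mathbf r^{\mathcal J}$ be its residual. Consider the following $n+p$ centered Gaussian variables:

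- the entries of $\mathbf w$;
- the correlations $\mathbf X_j^T\mathbf r^{\mathcal I}$ for $j\notin\mathcal I$;
- the scaled errors $(b_j^{\mathcal I}-\beta_j)/A$ for $j\in\mathcal I$.

Each has variance at most $\sigma^2$, where the last case uses (1). Except with probability $(n+p)e^{-\Gamma^2/2}$, all are at most $\omega$ in modulus. We work on this event. Then $\|\mathbf w\|_2\le\zeta$, and $|b_j^{\mathcal I}|\ge3A^2\tau$ for $j\in\mathcal I$.

For a set $\mathcal J$, write $E=\mathcal J\setminus\mathcal I$, $F=\mathcal I\setminus\mathcal J$ and $\Delta=\mathbf b^{\mathcal J}-\mathbf b^{\mathcal I}$. If $|E|\le k$, then (1) gives
$$\|\mathbf r^{\mathcal J}\|_2^2-\|\mathbf r^{\mathcal I}\|_2^2\ge\frac{\|\Delta\|_2^2}{A^2}-2\omega\sqrt{|E|}\,\|\Delta\|_2\ge\frac{\|\Delta\|_2^2}{2A^2}-2A^2\omega^2|E|.$$
Since $\|\Delta\|_2^2\ge9A^4\tau^2|F|$, it follows that
$$\Psi(\mathcal J)-\Psi(\mathcal I)\ge\tfrac12\tau^2(|E|+|F|).\tag{7}$$

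The initial set satisfies $\tau^2|E|\le A^2\zeta^2$, so $|E|<k$. It also satisfies $\|\beta_F\|_2\le2A\zeta$, because $\beta_{min}\ge2\tau$. Using $\|\mathbf X\|\le A$ and $n\le3k$, we obtain
$$\Psi(\mathcal J)-\Psi(\mathcal I)\le(\zeta+2A^2\zeta)^2+A^2\zeta^2\le30A^4k\omega^2<\tfrac12\tau^2k.$$
Each change increases $|E|$ by at most one and decreases $\Psi$. By induction, (7) applies after every change and keeps $|E|<k$. It also shows that the search ends, with no improving change available, after fewer than $k$ changes.

Consider the final set. Deleting $j\in\mathcal J$ raises the squared residual by at most $(b_j^{\mathcal J})^2$, so $(b_j^{\mathcal J})^2>\tau^2/2$. Hence
$$\|\Delta\|_2^2\ge\tfrac12\tau^2|E|+9A^4\tau^2|F|.$$
Adding $j\notin\mathcal J$ lowers the squared residual by at least $(\mathbf X_j^T\mathbf r^{\mathcal J})^2$, so $|\mathbf X_j^T\mathbf r^{\mathcal J}|<2\tau$. Therefore
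$$\frac{\|\Delta\|_2^2}{A^2}\le\|\mathbf X\Delta\|_2^2=(\mathbf X\Delta)^T(\mathbf r^{\mathcal I}-\mathbf r^{\mathcal J})\le\big(\omega\sqrt{|E|}+2\tau\sqrt{|F|}\big)\|\Delta\|_2.$$
This gives $\|\Delta\|_2^2\le\tau^2|E|/32+8A^4\tau^2|F|$. The two bounds on $\|\Delta\|_2^2$ force $E=F=\emptyset$. ∎

### B. Necessary conditions

The following bounds use standard arguments (see, for example, [24]). They hold without any restriction on running time.

**Theorem 3.** Let $p\ge2k$, and let $\mathbf X$ be any matrix with unit norm columns.

1. If some SSP is high SNR consistent for all $k$-sparse signals, then $n\ge2k$.
2. Suppose that $2k\le n\le3k$, and that some SSP has $PE\le1/2$ for all $k$-sparse signals with $\beta_{min}\ge a$. Then
$$\frac{a^2}{\sigma^2}\ge\max\Big\{\log\frac p4,\ \Big(\frac pk\Big)^{1/3}-2\Big\}.$$

*Proof.* If $n<2k$, the kernel contains a non-zero $2k$-sparse vector. Splitting it gives two $k$-sparse signals with different supports and the same distribution of $\mathbf y$. This proves the first statement.

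For the second, choose a uniformly random support of size $t\le k$ and independent entries $\pm a$. Then $\mathbb E\|\mathbf X\beta\|_2^2=ta^2$. Fano's inequality and the capacity of the Gaussian channel give
$$\frac12\log\frac{\binom pt}4\le\frac n2\log\Big(1+\frac{ta^2}{n\sigma^2}\Big).$$
Taking $t=1$ gives the first bound. Taking $t=k$ and using $\binom pk\ge(p/k)^k$ gives the second. ∎

*Remark 3.* With $\Gamma=2\sqrt{\log p}$, Theorem 2 gives $PE=O(1/p)$ once $\beta_{min}^2/\sigma^2\ge2^{12}A^8\log p$. For fixed $\epsilon$ and $p/k$, this matches Theorem 3 up to a constant factor. When $p/k$ grows, Theorem 3 shows that a polynomial dependence on $p/k$ is unavoidable, whereas our bound is quasi-polynomial.

## V. Conclusion

On suitably designed matrices with $(2+\epsilon)k$ rows, every $k$-sparse signal can be recovered in polynomial time with a noise amplification that depends only on $\epsilon$ and $p/k$. Thus high SNR consistency near the spark limit requires neither exhaustive search nor an SNR exponential in $k$.

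The result concerns the constructed matrices and makes no claim for an arbitrary matrix of large spark. The constants are far too large for practical use, and we report no simulations. Whether the noise amplification can be made polynomial in $p/k$ remains open.
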